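# When does completeness imply an additive first stage?

Claude

*Autonomous unpublished manuscript*

**Abstract.** D'Haultfœuille (2011) showed that $X$ is bounded complete for $Z$ if $X=\mu(\nu(Z)+\varepsilon)$, where the index has full support and $\varepsilon$ is an independent, continuous error with a zero-free characteristic function. We study the converse. We assume that there are no covariates, that $Z$ has a positive density on an open box, and that the conditional density of $X$ is positive and smooth in $z$. If $X$ is bounded complete for $Z$, then it is exactly of the above form once a set of its values of arbitrarily small probability is pooled into one point. The link $\mu$ is Borel and the index has the dimension of $Z$. Pooling cannot be omitted in general. For bounded $X$, with a density whose $z$-derivatives are jointly continuous, it can be omitted under a strengthening of completeness, which reduces to completeness when $X$ takes finitely many values. For such $X$, every distribution, complete or not, has the above form if the index may miss a compact set.

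## 1 Introduction

A random vector $X$ is called complete for a random vector $Z$ when
$$\mathbb E[h(X)\mid Z]=0\ \text{a.s.}\quad\Longrightarrow\quad h(X)=0\ \text{a.s.}\tag{1.1}$$
for every $h$ with $h(X)$ integrable. It is bounded complete when (1.1) holds for bounded $h$. These properties underlie identification in nonparametric instrumental regression (Newey and Powell, 2003) and in measurement error models (Hu and Schennach, 2008).

Several sufficient conditions are known. They cover exponential families (Newey and Powell, 2003), perturbations of complete families (Hu and Shiu, 2018) and densities given by orthonormal expansions (Andrews, 2017). D'Haultfœuille (2011), drawing on Ghosh and Singh (1966) and Mattner (1993), obtained bounded completeness in the model $X=\mu(\nu(Z)+\varepsilon)$. He closed by asking whether the decomposition into independent additive terms could be relaxed.

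We ask instead which distributions admit such a decomposition. One would expect few, since a single error density and a single link must reproduce the law of $X$ at every value of the instrument. With a smooth invertible link, the model is indeed restrictive enough to reveal the direction of causality (Zhang and Hyvärinen, 2009). But D'Haultfœuille's theorem allows any measurable link, and we show that it then comes close to being a characterization. Among distributions with a continuous instrument and a positive conditional density that is smooth in $z$, every bounded complete one satisfies his assumptions, with an index of the dimension of $Z$, after an arbitrarily small set of values of $X$ has been pooled. We give a condition under which no pooling is needed, and an example in which it is.

We know of no earlier converse of this kind. The classical characterization of bounded completeness is that the likelihood ratios span $L^1$ (see Hallin et al., 2023, and the references there). The closest representation theorem is that of Vytlacil (2002), which gives an additive latent index for a binary treatment under monotonicity. Our proof borrows two ideas from analysis. As in Cohen's (1959) factorization theorem, the error density is built by successive convolutions with invertible measures. As in convex integration (Nash, 1954, De Lellis and Székelyhidi, 2009), a relaxed solution is made exact by adding faster and faster oscillations. The new point is a way of producing these oscillations when convolution with the error is injective.

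Section two states the results and section three applies them to instrumental regression. Section four lists open questions, and section five contains the proofs.

## 2 Main results

Let $X\in\mathbb R^p$ and $Z\in\mathbb R^q$. There are no covariates. We call $(X,Z)$ *representable* if, possibly on an enlarged probability space,
$$X=\mu(\nu(Z)+\varepsilon)\quad\text{a.s.}\tag{2.1}$$
for some $d\ge1$, some Borel maps $\nu:\mathbb R^q\to\mathbb R^d$ and $\mu:\mathbb R^d\to\mathbb R^p$, and an error $\varepsilon$ such that the following hold.

**A1.** $\varepsilon$ is independent of $Z$.

**A2.** The law of $\nu(Z)$ is absolutely continuous, with support $\mathbb R^d$.

**A3.** $\varepsilon$ has a continuous density $f$.

**A4.** The characteristic function $\psi$ of $\varepsilon$ has no zero, and is $C^\infty$ off a finite set.

These are the assumptions under which D'Haultfœuille (2011, theorem 2.1) proves bounded completeness. He takes $d=p$, but the conclusion holds for every $d$ (see lemma 5.5). Our constructions have $d=q$, so they give exactly his model when $p=q$. Our negative result holds for all $d$.

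The next assumptions concern observable quantities only.

**B1.** $Z$ takes its values in a product $\mathcal Z$ of open intervals, bounded or not, and has a positive density on $\mathcal Z$.

**B2.** There is a probability measure $\lambda$ such that, for each $z\in\mathcal Z$, the law of $X$ given $Z=z$ has a density $\ell_z$ with respect to $\lambda$. The function $\ell_z(x)$ is positive, Borel in $x$ and $C^{2q+2}$ in $z$.

**B3.** $\lambda$ is carried by a compact set $\mathcal X$, and the $z$-derivatives of $\ell_z(x)$ of orders $0$ to $2q+2$ are continuous on $\mathcal X\times\mathcal Z$.

The regressor may be discrete, continuous or mixed, and $\lambda$ is equivalent to its law. Under B3, we call a finite signed measure $\rho$ on $\mathcal X$ *null* if $\int\ell_z\,d\rho=0$ for all $z\in\mathcal Z$.

**B4.** Every null measure is singular with respect to $\lambda$.

Completeness rules out nonzero null measures $h\lambda$ with $h(X)$ integrable. B4 rules out all null measures with a nonzero absolutely continuous part, so it implies completeness. It holds in particular when zero is the only null measure. This is the case for exponential families $\ell_z(x)\propto\exp(z'x)$ on any compact set, by uniqueness of Laplace transforms.

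**Theorem 2.1.** *Suppose that B1 and B2 hold, and let $\delta>0$.*

*1) If B3 and B4 hold, $(X,Z)$ is representable with $d=q$. One can take for $\nu$ a $C^{2q}$ diffeomorphism of $\mathcal Z$ onto $\mathbb R^q$. One can take $f$ even, bounded above and below by positive multiples of $(1+|v|)^{-q-3}$, and within $\delta$ of the standard normal density in $L^1$.*

*2) If $X$ is bounded complete for $Z$, there are an open set $A$ with $P(X\in A)<\delta$ and a point $x_0\in A$ such that the conclusions of part 1 hold for $(X^A,Z)$, where*
$$X^A=X\,1\{X\notin A\}+x_0\,1\{X\in A\}.$$

Part 2 requires neither a bounded regressor nor continuity in $x$. In both parts, the link is only claimed to be Borel. It cannot in general be monotone: for $p=d=1$, this would force the conditional laws of $X$ to be stochastically ordered.

To see how the proof works, put $L(v)=\ell_{\nu^{-1}(v)}$. Suppose for a moment that the link may be random, and let $K(v)$ be the density of $X$ when the latent variable equals $v$. For even $f$, the model becomes
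$$f*K=L.\tag{2.2}$$
If $L$ varies slowly, (2.2) has a positive solution. The difficulty is to remove the randomization. With finitely many values of $z$, this could be done by changing $K$ alone (Dvoretzky et al., 1951). Here that is impossible, since under A4 the pair $(f,L)$ determines $K$.

We therefore add a very small oscillation to $\nu$, and make $\psi$ very small near the frequency of that oscillation. Neither $\nu$ nor $f$ changes much, but deconvolution turns the oscillation into one of order one in $K$. If $\nu$ is suitably rough, its amplitude can be chosen almost freely in the span of the differences $\ell_z-\ell_{z'}$. B4 lets us choose it so that the variance of the random link decreases while $K$ stays positive. After infinitely many steps the variance is zero.

Completeness alone does not give an exact representation, even for very regular densities.

**Proposition 2.2.** *Let $(X,Z)$ have, on $[0,1]\times(0,1)$, the positive analytic density*
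$$1+\frac13\cos(\pi x)\cos(\pi z)+\frac13\sum_{j\ge2}2^{-j}\big[\cos(j\pi x)-\cos((j+1)\pi x)\big]\cos(j\pi z).$$
*Then B1–B3 hold and $X$ is complete for $Z$, but $(X,Z)$ is not representable, whatever $d$.*

The gap between completeness and representability disappears in two cases. In the second, only the law of $Z$ given $X$ is specified, as in measurement error models.

**Corollary 2.3.** *1) Suppose that B1 and B2 hold and that $X$ takes finitely many values. Then $X$ is complete for $Z$ if and only if $(X,Z)$ is representable.*

*2) Fix a conditional density $r(z|x)$ of $Z$ on an open box $\mathcal Z$, for $x$ in a compact set $\mathcal X$. Suppose that it is positive and that its $z$-derivatives of orders $0$ to $2q+2$ are jointly continuous. The following are equivalent:*

*(a) $X$ is bounded complete for $Z$ for every law of $X$ on $\mathcal X$;*

*(b) $(X,Z)$ is representable for every law of $X$ on $\mathcal X$;*

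*(c) distinct laws of $X$ on $\mathcal X$ give distinct laws of $Z$.*

For instance, let $Z=X+U$, where $X$ is bounded and $U$ is independent of $X$ with a positive $C^{2q+2}$ density. The law of $Z$ determines the characteristic function of $X$ near zero, hence everywhere by analyticity. So (c) holds, and a model in which $X$ causes $Z$ can be rewritten in the opposite direction, with an independent error. With smooth invertible links, this reversal is exceptional (Zhang and Hyvärinen, 2009).

Lastly, the restrictions imposed by the model vanish if the support of the index may have a bounded hole.

**Proposition 2.4.** *Suppose that B1–B3 hold. Then (2.1), A1, A3 and A4 hold with $d=q$, for an index $\nu(Z)$ whose density is positive outside a compact set.*

No dependence between $X$ and $Z$ is assumed here. The proposition applies even when they are independent.

## 3 Implications for the nonparametric instrumental regression

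Consider the regression
$$Y=\varphi(X)+\eta,\qquad \mathbb E(\eta\mid Z)=0,\tag{3.1}$$
with $\varphi(X)$ and $\eta$ integrable. D'Haultfœuille (2011, proposition 3.1) identifies a bounded $\varphi$ by adding the first stage (2.1) with A1–A4. We call the resulting model the triangular model. The next proposition measures what this first stage adds.

**Proposition 3.1.** *Suppose that (3.1) and B1–B3 hold.*

*1) Under B4, $(Y,X,Z)$ satisfies the triangular model. If $X$ takes finitely many values, it satisfies the triangular model if and only if $\varphi$ is identified by (3.1).*

*2) With or without B4, for every $\delta>0$ there is, on an enlarged probability space, a pair $(\tilde Y,\tilde X)$ with $P((\tilde Y,\tilde X)\ne(Y,X))<\delta$ such that $(\tilde Y,\tilde X,Z)$ satisfies the triangular model with the same $\varphi$ and $\eta$.*

Thus, for finitely valued regressors satisfying B1–B2, no relaxation of the first stage can identify $\varphi$ from (3.1) at any additional distribution. This covers unordered choice models, which are not usually written as (2.1).

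By part 2, a test of the triangular model with unknown link, based on an i.i.d. sample and of level $\alpha$, has power at most $\alpha$ against every distribution satisfying (3.1) and B1–B3. This is a counterpart to Canay et al. (2013), whose null hypothesis is the failure of completeness.

These statements are about distributions. We do not claim that $Z$ is independent of $(\varepsilon,\eta)$, so the constructed error need not be a control variable.

## 4 Conclusion

For smooth positive conditional densities, the additive model with a Borel link accounts for all bounded complete distributions, up to the pooling of a small set of values. We leave three questions open. The first is to characterize representability of a single distribution without pooling: under B1–B3, B4 is sufficient, and bounded completeness is necessary but not sufficient. The second is to determine when the link can be continuous almost everywhere. The third is whether the index can always have dimension less than $q$ when $p<q$.

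## 5 Proofs

### 5.1 Theorem 2.1, part 1

After a smooth change of each coordinate of $Z$ and a rescaling of $X$, we may assume that $\mathcal Z=\mathbb R^q$ and that $\mathcal X$ has diameter at most one. We also take $\delta<1$.

By B3, $z\mapsto\ell_z$ is a $C^{2q+2}$ map into $C(\mathcal X)$. Let $S$ be the closed span of its values, and $S_0=\{s\in S:\int s\,d\lambda=0\}$. Then $S_0$ is the closed span of the differences $\ell_z-\ell_{z'}$, and hence of the derivatives $\partial_i\ell_z$.

Write $\langle v\rangle=1+|v|$ and $T_yF=F(\cdot-y)$. We use three real Banach spaces.

- $E$ consists of the continuous $F:\mathbb R^q\to S_0$ for which $\langle v\rangle^{1/2}\|F(v)\|_\infty$ tends to zero at infinity. The norm is the supremum of this quantity.
- $H$ consists of the $F:\mathbb R^q\to\mathbb R$ for which $\langle v\rangle^{q+3}F(v)$ is bounded and uniformly continuous, with the corresponding supremum norm.
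- $\mathcal A$ is the convolution algebra of measures $r=c\delta_0+r_1(y)dy$ with finite norm $\int\langle y\rangle^2\,d|r|$. Here $\delta_0$ is the unit mass at zero.

Translations are strongly continuous on $E$ and $H$, with norms at most $\langle y\rangle^{1/2}$ and $\langle y\rangle^{q+3}$. In particular, $\mathcal A$ acts boundedly on $E$.

Put $c_N(v)=\cos(N(v_1+\dots+v_q))$. By the Riemann–Lebesgue lemma, $\int c_N\Phi\to0$ as $N\to\infty$ for every Bochner integrable function $\Phi$ with values in a Banach space, and likewise for the sine. We refer to this as (RL).

**Step 1: a slow parametrization.**

**Lemma 5.1.** *After composing $z\mapsto\ell_z$ with a $C^\infty$ diffeomorphism of $\mathbb R^q$, we have $\ell_z\ge c\langle z\rangle^{-1/2}$ for some $c>0$, and $\partial^\alpha\ell\in E$ for $1\le|\alpha|\le2q$.*

*Proof.* Let $M_n\ge1$ bound $1/\ell_z(x)$ and $|\partial^\alpha\ell_z(x)|$ for $x\in\mathcal X$, $|z|\le n$ and $|\alpha|\le2q$. Choose $t_n\ge M_{n+2}^8$ with $t_{n+1}\ge2t_n$, and set
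$$R(z)=\sum_{n\ge1}\frac{z}{(t_n^2+|z|^2)^{1/2}}.$$
For $|\alpha|\ge1$, the derivative $\partial^\alpha$ of the $n$th term is bounded by $C_\alpha(t_n+|z|)^{-1}\le C_\alpha t_n^{-1/4}\langle z\rangle^{-3/4}$. So $R$ is smooth and its derivatives are $O(\langle z\rangle^{-3/4})$. It has a positive definite Jacobian and maps each ray increasingly onto itself. Hence it is a diffeomorphism.

If $t_n\le|z|\le t_{n+1}$, then $|R(z)|\le n+2$ and $M_{n+2}\le\langle z\rangle^{1/8}$. Thus $\ell_{R(z)}\ge\langle z\rangle^{-1/8}$ for $|z|\geq t_1$. By the chain rule, the derivatives of $\ell_{R(z)}$ of orders $1$ to $2q$ are $O(\langle z\rangle^{-5/8})$. ∎

We use this parametrization from now on.

**Step 2: solutions with a random link.** Let $g$ be the standard normal density, $k$ the density proportional to $(1+|v|^2)^{-(q+3)/2}$, and
$$e(v)=\prod_{i=1}^q\frac{\exp(-|v_i|/\sigma)}{2\sigma},\qquad D=\prod_{i=1}^q(1-\sigma^2\partial_i^2),$$
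so that $De=\delta_0$. For $0<\gamma<1$, the measure $\gamma\delta_0+(1-\gamma)g$ is invertible in $\mathcal A$, because the reciprocal of its Fourier transform is $1/\gamma$ plus a Schwartz function. The invertible elements form an open set, so
$$b_0=(1-\gamma')\big(\gamma\delta_0+(1-\gamma)g\big)+\gamma'k$$
is invertible for small $\gamma'>0$.

Fix $\sigma,\gamma,\gamma'$ so small that the density $f_0=e*b_0$ satisfies $\|f_0-g\|_1<\delta/2$. This density is even, belongs to $H$, and is bounded below by a positive multiple of $\langle v\rangle^{-q-3}$. Its Fourier transform has no zero, and is smooth off the origin because that of $k$ is.

Next choose $j:\mathbb R\to\mathbb R$ such that $j(t)-t$ is periodic and $C^{2q}$, $j'\ge1/2$, and $j^{(2q)}$ is nowhere differentiable. It suffices to add to the identity a small periodic $2q$-fold primitive of a Weierstrass function. Put
$$J(u)=(j(u_1),\dots,j(u_q)),\qquad L_0(v)=\ell_{J(v/M)},$$
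where $M\ge1$. By lemma 5.1, $L_0(v)\ge c'\langle v\rangle^{-1/2}$ with $c'>0$ independent of $M$. Moreover $\|\partial^\alpha L_0\|_E=O(M^{-1/2})$ for $1\le|\alpha|\le2q$. Integrating the gradient along a segment gives
$$\|T_yL_0-L_0\|_E\le CM^{-1/2}\langle y\rangle^{3/2}.\tag{5.1}$$
So for each $F\in L_0+E$, the map $y\mapsto T_yF-F$ is continuous into $E$, with norm $O(\langle y\rangle^{3/2})$. It follows that elements of $\mathcal A$ of total mass one map $L_0+E$ into itself.

Consider pairs $(\theta,b)$ of the following kind. The map $\theta$ is a $C^\infty$ diffeomorphism of $\mathbb R^q$ equal to the identity outside a compact set. The measure $b$ is invertible in $\mathcal A$ and equals $b_0*(\delta_0+\zeta)$, for an even Schwartz function $\zeta$ with zero integral. To such a pair we attach
$$\tau(v)=J(\theta(v)/M),\qquad L(v)=\ell_{\tau(v)},\qquad f=e*b,\qquad K=b^{-1}*DL.$$
Then $f\in H$ is even with integral one, and its Fourier transform $\psi$ satisfies A4. Also $K\in L_0+E$, so $K(v)\in S$ and $\int K(v)\,d\lambda=1$. Equation (2.2) holds, since $f*K=e*DL=L$.

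We call the pair *admissible* if
$$\inf_{v,x}\ \langle v\rangle^{1/2}K(v,x)>0.$$
For $(\mathrm{id},b_0)$, the bounds above give $\|K-L_0\|_E=O(M^{-1/2})$. We fix $M$ so large that this pair is admissible.

**Step 3: the available oscillations.** The following lemma is the reason for making $j$ rough.

**Lemma 5.2.** *Let $(\theta,b)$ be admissible, let $\chi$ be a real Schwartz function with compactly supported Fourier transform, and let $\Gamma\in E$ have compact support. Then $\chi*\Gamma$ lies in the closure in $E$ of*
$$\Big\{\chi*\sum_i a_i\partial_iL\ :\ a\in C_c^\infty(\mathbb R^q;\mathbb R^q)\Big\}.$$

*Proof.* We first show that, for any real $C^{2q+1}$ function $\Psi(v,z)$,
$$\Psi(v,\tau(v))=0\ \text{ for all }v\quad\Longrightarrow\quad(\nabla_v\Psi)(v,\tau(v))=0\ \text{ for all }v.\tag{5.2}$$
The function $\tilde\Psi(u,z)=\Psi(\theta^{-1}(Mu),z)$ is $C^{2q+1}$ and vanishes on the set $\{u=J^{-1}(z)\}$. Suppose that $\partial\tilde\Psi/\partial u_i\ne0$ at a point of this set. Freeze all coordinates other than $u_i$ and $z_i$. By the implicit function theorem, $j^{-1}$ is then $C^{2q+1}$ on an interval. So is $j$, a contradiction. This proves (5.2).

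Now let $\Lambda$ be a continuous linear form on $E$ that vanishes on the displayed subspace. Define
$$\Phi_i(v,z)=\Lambda\big((T_v\chi)\,\partial_i\ell_z\big).$$
Since $\hat\chi$ is smooth with compact support, $\sup_v\langle v\rangle|\partial^\alpha\chi(v)|\le C^{1+|\alpha|}$ for all $\alpha$. Hence $\Phi_i$ is real analytic in $v$, and each $\partial_v^\alpha\Phi_i$ is $C^{2q+1}$ in $(v,z)$. The hypothesis on $\Lambda$ reads
$$\sum_{i,i'}\int a_{i'}(v)\,\partial_{i'}\tau_i(v)\,\Phi_i(v,\tau(v))\,dv=0\quad\text{for all }a.$$
The Jacobian of $\tau$ is invertible, so $\Phi_i(v,\tau(v))=0$ for all $i$ and $v$.

By (5.2) and induction, every $\partial_v^\alpha\Phi_i$ vanishes on the graph of $\tau$. As $\Phi_i$ is analytic in $v$ and $\tau$ is onto, $\Phi_i$ vanishes identically. Thus $\Lambda((T_v\chi)s)=0$ for all $v$ and all $s\in S_0$, and
$$\Lambda(\chi*\Gamma)=\int\Lambda\big((T_v\chi)\Gamma(v)\big)\,dv=0.$$
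The Hahn–Banach theorem gives the result. ∎

Below, $\|\cdot\|_{C^{2q}}$ is the largest supremum norm of the partial derivatives of order at most $2q$.

**Lemma 5.3.** *Let $(\theta,b)$ be admissible, let $\Gamma\in E$ have compact support and satisfy $|\Gamma|\le\frac23K$, and let $\delta'>0$. For every large $N$, there is an admissible pair $(\theta_N,b_N)$ such that*
$$\|\theta_N-\theta\|_{C^{2q}}\le\delta',\qquad|f_N-f|\le\delta'f_0,\qquad\|K_N-K-c_N\Gamma\|_E\le\delta',$$
*and $\psi_N=\psi$ on the ball of radius $1/\delta'$.*

*Proof.* We may assume that $3\delta'<\inf\langle v\rangle^{1/2}K$. The bound on $K_N$ then implies admissibility.

*Choices that do not depend on $N$.* Take an even real Schwartz function $\chi$, with $\hat\chi\ge0$ compactly supported, such that $\|\chi*\Gamma-\Gamma\|_E<\delta'/4$. An approximate identity provides one. Let $C_0=\sigma^{2q}b^{-1}(\{0\})=\sigma^{2q}/b(\{0\})$, which is not zero. By lemma 5.2, there is $a\in C_c^\infty$ such that
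$$G=C_0\sum_ia_i\partial_iL\qquad\text{satisfies}\qquad\|\chi*G-\Gamma\|_E<\delta'/2.$$
Then choose $\kappa>0$ with $\kappa\|G\|_E<\delta'/4$ and $\kappa\|\sum_ia_i\partial_i\theta\|_\infty<\delta'/2$.

*The index.* Let $\omega_N(v)=v+\kappa N^{-2q}c_N(v)a(v)$, which is a diffeomorphism for large $N$, and put $\theta_N=\theta\circ\omega_N$. The derivatives of $\omega_N-\mathrm{id}$ of order less than $2q$ are $O(1/N)$. Those of order $2q$ equal $(-1)^q\kappa c_Na+O(1/N)$. So for any $C^{2q}$ map $F$, the chain rule gives
$$\partial^\alpha(F\circ\omega_N)-\partial^\alpha F=\begin{cases}o(1)&\text{if }|\alpha|<2q,\\[2pt](-1)^q\kappa\,c_N\sum_ia_i\partial_iF+o(1)&\text{if }|\alpha|=2q.\end{cases}$$
The remainders tend to zero uniformly and vanish outside the support of $a$.

Taking $F=\theta$ gives the bound on $\theta_N$. Now take $F=L$. The only term of order $2q$ in $D$ is $(-\sigma^2)^q\partial_1^2\cdots\partial_q^2$, so that, in $E$,
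$$DL_N=DL+\sigma^{2q}\kappa\,c_N\sum_ia_i\partial_iL+o(1).$$
Convolve with $b^{-1}$. By the addition formula for the cosine and (RL), the absolutely continuous part of $b^{-1}$ sends the oscillating term to $o(1)$. Only the atom remains, and
$$b^{-1}*DL_N=K+\kappa\,c_NG+o(1).\tag{5.3}$$

*The error.* Define an even Schwartz function $u$ by $\hat u=\hat\chi/(\kappa+\hat\chi)$, and put
$$u_N=2c_Nu,\qquad w_N=2\kappa^{-1}c_N\chi,\qquad b_N=b*(\delta_0-u_N).$$
The Fourier transforms of $u_N$ and $w_N$ are carried by the two translates of the support of $\hat\chi$ by $\pm(N,\dots,N)$. For large $N$, these translates are disjoint and do not meet the ball of radius $1/\delta'$. So $u_N$ and $w_N$ have zero integral, and $\psi_N=\psi$ on that ball. Since $(1-\hat u)(1+\hat\chi/\kappa)=1$, we also get
$$b_N^{-1}=(\delta_0+w_N)*b^{-1}.$$
By (RL), $f-f_N=\int2c_N(y)u(y)\,T_yf\,dy$ tends to zero in $H$. The lower bound on $f_0$ then gives $|f_N-f|\le\delta'f_0$ for large $N$.

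*The kernel.* The $w_N$ are bounded in $\mathcal A$, so (5.3) yields
$$K_N=K+w_N*K+\kappa\,c_NG+(2c_N\chi)*(c_NG)+o(1).$$
Here $w_N*K=\int w_N(y)(T_yK-K)\,dy$ tends to zero in $E$, by (5.1) and (RL). Also $2c_N(y)c_N(v-y)=c_N(v)+c_N(v-2y)$, so (RL) gives
$$(2c_N\chi)*(c_NG)=c_N\,(\chi*G)+o(1).$$
Therefore $K_N=K+c_N(\chi*G+\kappa G)+o(1)$. Since $\|\chi*G+\kappa G-\Gamma\|_E<3\delta'/4$, the lemma follows. ∎

**Step 4: a direction that reduces the variance.** To an admissible pair, attach
$$\pi(dv,dx)=f_0(v)K(v,x)\,dv\,\lambda(dx),\qquad m(v)=\int xK(v,x)\,\lambda(dx),\qquad V=\int|x-m(v)|^2\,d\pi.$$
The next lemma is the only place where B4 is used.

**Lemma 5.4.** *There is a compactly supported $\Gamma\in E$ with $|\Gamma|\le\frac23K$ such that $\Delta(v)=\int x\,\Gamma(v,x)\,\lambda(dx)$ satisfies $\int|\Delta|f_0\ge V/(5p)$.*

*Proof.* We claim that, for every $v$ and every bounded $h$,
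$$\sup\Big\{\int hs\,d\lambda:\ s\in S,\ |s|\le K(v)\Big\}=\int|h|K(v)\,d\lambda.\tag{5.4}$$
The left side is the norm of the form $s\mapsto\int hs\,d\lambda$ on $S$, for the norm $\|s/K(v)\|_\infty$. By the Hahn–Banach and Riesz theorems, it equals $\int K(v)\,d|\rho|$ for a measure $\rho$ that agrees with $h\lambda$ on $S$. The measure $\rho-h\lambda$ is null, hence singular by B4. So $|\rho|\ge|h|\lambda$, and the left side is at least the right side. The reverse inequality is obvious.

If $V=0$, take $\Gamma=0$. Otherwise, some coordinate $h_v(x)=x_i-m_i(v)$ of $x-m(v)$ satisfies $\int h_v(x)^2\,d\pi\ge V/p$. Since $|h_v|\le1$, the continuous function $Q(v)=\int|h_v|K(v)\,d\lambda$ satisfies $\int Qf_0\ge V/p$.

Fix $\delta'>0$. For each $v$, (5.4) provides $s\in S$ with $|s|\le K(v)$ and $\int h_vs\,d\lambda>Q(v)-\delta'$. Then $s_v=\frac14\big(s-(\int s\,d\lambda)K(v)\big)$ belongs to $S_0$, and $|s_v|\le K(v)/2$. Moreover $\int x_is_v\,d\lambda=\frac14\int h_vs\,d\lambda$. So for all $v'$ in a neighbourhood of $v$,
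$$|s_v|\le\tfrac23K(v'),\qquad\int x_is_v\,d\lambda>\tfrac14\big(Q(v')-\delta'\big).$$
Cover a closed ball $B$ by finitely many such neighbourhoods. Take subordinate continuous weights that are nonnegative, compactly supported, and whose sum is at most one everywhere and equal to one on $B$. Let $\Gamma$ be the corresponding weighted sum of the $s_v$. Then $|\Gamma|\le\frac23K$ and $\Delta_i\ge(Q1_B-\delta')/4$. It remains to take $B$ large and $\delta'$ small. ∎

Apply lemma 5.3 to this $\Gamma$. By (RL), for any bounded continuous $\Phi(v,x)$,
$$\Big|\int\Phi\,d(\pi_N-\pi)\Big|\le\delta'\|\Phi\|_\infty+o(1).\tag{5.5}$$
Expanding the square gives, at each $v$,
$$\int|x-m-c_N\Delta|^2(K+c_N\Gamma)\,d\lambda=\int|x-m|^2K\,d\lambda+c_N\int|x-m|^2\Gamma\,d\lambda-c_N^2|\Delta|^2.$$
Now $V_N\le\int|x-m-c_N\Delta|^2\,d\pi_N$, and this integrand is at most $4$. Using (RL) and the Cauchy–Schwarz inequality, we obtain
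$$V_N\le V-\frac12\int|\Delta|^2f_0+4\delta'+o(1)\le V-\frac{V^2}{50p^2}+4\delta'+o(1).\tag{5.6}$$

**Step 5: the limit.** Start from $(\theta_0,b_0)=(\mathrm{id},b_0)$ and iterate, each time taking $\delta'$ small and then $N$ large. Subscripts now denote the stage. Lemma 5.3, (5.5) and (5.6) give admissible pairs such that, for all $n\ge0$:

(i) $\|\theta_{n+1}-\theta_n\|_{C^{2q}}\le2^{-n-2}/q$ and $|f_{n+1}-f_n|\le2^{-n-2}\delta f_0$;

(ii) $\psi_{n+1}=\psi_n$ on the ball of radius $n$;

(iii) $V_{n+1}\le V_n-V_n^2/(50p^2)+2^{-n}$;

(iv) $\big|\int|x-m_l(v)|^2\,d(\pi_{n+1}-\pi_n)\big|\le2^{-n}$ for all $l\le n$.

By (i), $\theta_n$ converges to a $C^{2q}$ map $\theta$ whose Jacobian is within $1/2$ of the identity. Hence $\tau=J(\theta/M)$ is a $C^{2q}$ diffeomorphism. We put $\nu=\tau^{-1}$, and A2 follows from B1.

Also by (i), $f_n$ converges to a continuous even function $f$ with integral one and $|f-f_0|\le\delta f_0/2$. So $f$ is a density with the properties stated in the theorem. By (ii), its characteristic function agrees on each ball with some $\psi_n$. Thus A3 and A4 hold.

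The $\pi_n$ all have first marginal $f_0$, and $\mathcal X$ is compact. So a subsequence converges weakly to some $\pi$ with the same first marginal. Summing (iii) shows that $\sum V_n^2<\infty$. By (iv),
$$\int|x-m_l(v)|^2\,d\pi\le V_l+2^{1-l}\longrightarrow0.$$
Thus $m_l$ converges in $L^2(f_0)$ to a Borel map $\mu$, and $x=\mu(v)$ holds $\pi$-almost surely.

Fix $v$ and $h\in C(\mathcal X)$. Since $f_n$ is even, (2.2) gives
$$\int h(x)\,\frac{f_n(y-v)}{f_0(y)}\,\pi_n(dy,dx)=\int h\,\ell_{\tau_n(v)}\,d\lambda.$$
The ratio on the left is bounded and continuous in $y$, and converges uniformly as $n\to\infty$. Passing to the limit along the subsequence,
$$\int h(\mu(y))\,f(y-v)\,dy=\int h\,\ell_{\tau(v)}\,d\lambda.$$
Hence, if $\varepsilon'$ has density $f$ and is independent of $Z$, the pair $(\mu(\nu(Z)+\varepsilon'),Z)$ has the law of $(X,Z)$. Finally, enlarge the probability space and draw $\varepsilon$ from the conditional law of $\varepsilon'$ given that pair, evaluated at $(X,Z)$. Then A1 and (2.1) hold. ∎

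### 5.2 Theorem 2.1, part 2

Bounded completeness says that no nonzero element of $L^\infty(\lambda)$ annihilates all the $\ell_z$. So their span is dense in $L^1(\lambda)$. Let $(h_i)$ be a dense sequence in $C_0(\mathbb R^p)$. For each $i$, choose $s_{i,n}$ in the span such that $s_{i,n}\to h_i$ in $L^1(\lambda)$ and almost everywhere.

The map that sends $x$ to the function $z\mapsto\ell_z(x)$ is Borel with values in the Polish space $C^{2q+2}(\mathcal Z)$, because point evaluations generate the Borel sets of that space. By the theorems of Lusin and Egorov, there is a compact set $C$ with $P(X\in C)>1-\delta$ on which this map is continuous and on which, for each $i$, $s_{i,n}\to h_i$ uniformly. Let $A=\mathbb R^p\setminus C$ and pick $x_0\in A$.

Suppose first that $\lambda(A)>0$. For an integrable $h$, define $h^A$ on the compact set $\mathcal X=C\cup\{x_0\}$ by
$$h^A=h\ \text{ on }C,\qquad h^A(x_0)=\frac1{\lambda(A)}\int_Ah\,d\lambda.$$
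The conditional density of $X^A$ with respect to the image of $\lambda$ is $\ell_z^A$. It is positive, $x_0$ is isolated, and $\ell_z^A(x_0)=(1-\int_C\ell_z\,d\lambda)/\lambda(A)$. So $(X^A,Z)$ satisfies B1–B3.

Moreover $s_{i,n}^A\to h_i^A$ uniformly on $\mathcal X$. Hence the closed span of the $\ell_z^A$ contains $h^A$ for every $h\in C_0(\mathbb R^p)$. Every continuous function on $\mathcal X$ has this form: extend its restriction to $C$, then adjust the mean over $A$ with a function supported in the open set $A$. Zero is therefore the only null measure, and part 1 applies.

If $\lambda(A)=0$, the same argument works with $\mathcal X=C$. ∎

### 5.3 Proposition 2.2

Representability implies a property stronger than bounded completeness.

**Lemma 5.5.** *Let $(X,Z)$ be representable. Let $h$ and $h_n$ be bounded Borel functions, with $h_n\ge0$, such that $\mathbb E[h_n(X)-h(X)\mid Z]\to0$ in $L^\infty$. Then $h(X)\ge0$ a.s. In particular, $X$ is bounded complete for $Z$.*

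*Proof.* The function $G_n(v)=\int(h_n-h)(\mu(y))\,f(y-v)\,dy$ is continuous, and $G_n(\nu(Z))$ is the conditional expectation in the statement. By A2, $\|G_n\|_\infty\to0$.

Let $\chi$ be a translate of a dilate of the Fejér kernel on $\mathbb R^d$. It is a density with compactly supported Fourier transform. Wiener's division lemma states that if $f\in L^1$ and $\hat f$ has no zero on a compact set, then $1/\hat f$ agrees on that set with the transform of an integrable function. By A4, we can thus write $\chi=a*f$ with $a\in L^1$. Then
$$\int(h_n-h)(\mu(y))\,\chi(y)\,dy=\int a\,G_n\longrightarrow0,$$
so that $\int(h\circ\mu)\chi\ge0$. As the Fejér kernels form an approximate identity, $h\circ\mu\ge0$ almost everywhere. Since $\nu(Z)+\varepsilon$ has a density, $h(X)\ge0$ a.s.

For the last claim, take $h_n=0$ and apply the result to $h$ and $-h$. ∎

The density in the proposition lies between $1/3$ and $5/3$ and has uniform marginals. It therefore equals $\ell_z(x)$ for $\lambda$ uniform on $[0,1]$, and B1–B3 hold.

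Let $h$ be integrable, with cosine coefficients $a_j=\int_0^1h(x)\cos(j\pi x)\,dx$. If $\mathbb E[h(X)\mid Z]=0$, then $a_0=a_1=0$ and $a_j=a_{j+1}$ for all $j\ge2$. Since $a_j\to0$, all the coefficients vanish. So $X$ is complete for $Z$.

Now take $h(x)=1+2\cos(\pi x)$ and $h_n=n1_{[0,1/n]}$. Uniformly in $z$,
$$\mathbb E[h_n(X)\mid Z=z]\longrightarrow\ell_z(0)=1+\tfrac13\cos(\pi z)=\mathbb E[h(X)\mid Z=z].$$
But $h<0$ on $(2/3,1]$. By lemma 5.5, $(X,Z)$ is not representable. ∎

### 5.4 Corollary 2.3

For part 1, let $\mathcal X$ be the finite support of $X$. Then B3 holds, and every measure on $\mathcal X$ is of the form $h\lambda$ with $h$ bounded. So completeness, bounded completeness and B4 coincide. The result follows from theorem 2.1 and lemma 5.5.

For part 2, let $\lambda$ be the law of $X$. Then B1–B3 hold with
$$\ell_z(x)=r(z|x)\Big/\int r(z|x')\,\lambda(dx').$$
A measure $\rho$ is null if and only if $\int r(z|x)\,\rho(dx)=0$ for all $z$, a condition that does not involve $\lambda$. Such a measure has total mass zero. Hence (c) says exactly that zero is the only null measure.

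So (c) implies (b) by theorem 2.1, and (b) implies (a) by lemma 5.5. If (c) fails, let $\rho\ne0$ be null and give $X$ the law proportional to $|\rho|$. The function $h=d\rho/d|\rho|$ has modulus one and satisfies $\mathbb E[h(X)\mid Z]=0$. Thus (a) fails. ∎

### 5.5 Proposition 2.4

**Lemma 5.6.** *Let $(\ell_z)$ satisfy B2–B3 and be constant in $z$ on an open ball. It can be changed inside that ball so that B2–B4 hold.*

*Proof.* Let $(h_i)$ be dense in $\{h\in C(\mathcal X):\int h\,d\lambda=0\}$. Let $(\beta_i)$ be nonzero smooth functions with disjoint supports inside a smaller concentric ball. Replace $\ell_z$ by
$$\ell_z+\sum_i\kappa_i\beta_i(z)h_i.$$
Choose the $\kappa_i>0$ so small that the series converges uniformly with its derivatives up to order $2q+2$, and that the result stays positive. The span of the new family contains the former constant value and every $h_i$. It is therefore dense in $C(\mathcal X)$, and zero is the only null measure. ∎

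We may assume that $\mathcal Z=\mathbb R^q$. Let $\vartheta$ be a smooth function that vanishes on $[0,1]$ and has a positive derivative on $(1,\infty)$. The smooth map $\beta(u)=\vartheta(|u|)u$ sends the closed unit ball $B$ to zero. It restricts to a diffeomorphism of $\mathbb R^q\setminus B$ onto $\mathbb R^q\setminus\{0\}$.

Apply lemma 5.6 to the family $(\ell_{\beta(u)})$, and then the construction of section 5.1 to the modified family. We obtain $\mu$, $f$ and a diffeomorphism $\tilde\nu$ such that $\mu(\tilde\nu(u)+\varepsilon')$ has density $\ell_{\beta(u)}$ for all $u\notin B$, where $\varepsilon'$ has density $f$.

Put $\nu=\tilde\nu\circ\beta^{-1}$ on $\mathbb R^q\setminus\{0\}$. Then $\nu(Z)$ has a positive density outside the compact set $\tilde\nu(B)$. The error $\varepsilon$ is obtained as at the end of section 5.1. ∎

### 5.6 Proposition 3.1

The first claim of part 1 is theorem 2.1, since enlarging the probability space does not affect (3.1). If $X$ takes finitely many values, $\varphi+h$ satisfies (3.1) exactly when $\mathbb E[h(X)\mid Z]=0$. So identification is equivalent to completeness, and corollary 2.3 applies.

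For part 2, choose a closed ball $B\subset\mathcal Z$, centred at $z_0$, with $P(Z\in B)<\delta$. Let $\vartheta:\mathcal Z\to[0,1]$ be smooth, supported in $B$ and equal to one near $z_0$. Apply lemma 5.6 to $(1-\vartheta(z))\ell_z+\vartheta(z)\ell_{z_0}$. This gives a family $(\tilde\ell_z)$ that satisfies B2–B4 and equals $(\ell_z)$ outside $B$.

Let $\tilde X=X$ when $Z\notin B$, and draw $\tilde X$ from $\tilde\ell_Z\,d\lambda$ otherwise. Put $\tilde Y=\varphi(\tilde X)+\eta$. The ratio $\tilde\ell/\ell$ is bounded, so $\varphi(\tilde X)$ is integrable. Then (3.1) holds for $(\tilde Y,\tilde X,Z)$, and theorem 2.1 supplies the first stage. ∎
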